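# A sharp threshold for unique market segmentation in multi-zone ride hailing with patient drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge2$ ride-hailing platforms that post static prices on a network of zones, each with at most $K$ fare classes. Passengers choose a platform on which they are most likely to end up taking a ride. A driver who finishes a ride stays with the platform with probability $p$. For two platforms and one zone, Walunj, Singhal, Kavitha and Nair proved that the resulting Wardrop equilibrium is unique, which makes their pricing game well defined. We determine how far this uniqueness extends.

In the limit of infinitely patient drivers, and for generic prices, the equilibrium is unique on every network if $p\min\{N,K\}<1$. It is not unique on some network if $p\min\{N,K\}>1$, and we also settle the boundary. In this setting, prices that depend only on the pickup zone always give a unique equilibrium, while origin–destination prices guarantee uniqueness if and only if $p\le1/N$. Above the threshold, multiplicity persists at small positive abandonment rates. For fixed $N$, $K$ and rational $p$, approximating a limit equilibrium takes polynomial time below the threshold and is PPAD-hard above it. Finally, for $p$ close to one, we give a symmetric three-zone duopoly in which either platform can take almost the whole market at the same prices.

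## I. Introduction

To study price competition between ride-hailing platforms, one must first say how passengers divide at given prices. Walunj, Singhal, Kavitha and Nair [1] model this division as a Wardrop equilibrium between two-sided queues. Their Lemma 2 shows that it is unique for two platforms in a single zone, so each platform's revenue is a function of the prices. Their Nash equilibria and equilibrium cycles are defined through these functions. They name multiple zones as a direction for future work.

With several zones, a ride does more than use up a driver: it delivers that driver somewhere else. The split of passengers in one zone therefore changes the supply, and hence the split, in other zones. We ask when this feedback leaves the equilibrium unique. We use the second quality of service (QoS) metric of [1], the probability that an arriving passenger takes a ride. As in [1], we pass to a *limit system* in which the driver abandonment rate $\beta$ tends to zero.

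Let $p$ be the probability that a driver rejoins after a ride, and put $m=\min\{N,K\}$. Our contributions are the following.

- For generic static prices, the limit system has a unique Wardrop equilibrium on every network when $pm<1$, and also when $pm=1$ and $N\le K$. All equilibria of the stochastic system converge to it as $\beta\to0$ (Theorem 1).
- In every other case, uniqueness fails on some network with generic prices. When $pm>1$, it fails on an open set of rates and prices, and for all small $\beta\ge0$ (Theorem 2).
- For fixed $N$, $K$ and rational $p$, and generic prices, a limit equilibrium can be approximated in polynomial time if $pm<1$. Approximation to a constant error is PPAD-hard if $pm>1$ (Theorems 1 and 3).
- For $p$ close to one, three zones and two prices suffice to make a platform's revenue differ by an arbitrarily large factor between two equilibria (Theorem 4).

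Section II sets up the model. Section III treats uniqueness, and Section IV gives the matching constructions. Section V presents the three-zone duopoly, and Section VI concludes. Proofs are in Appendix A, and auxiliary constructions are in Appendix B.

### Literature Review

The closest work is [1]. Its authors develop the pricing game further in [2] and the equilibrium cycle in [3]. To our knowledge, uniqueness of their passenger split has not been studied on a network.

Spatial pricing by one platform, with drivers who stay with a fixed probability, is analysed in [4]. Competition across regions is studied in [5] through prices and in [6] through dispatching, and [7] proves existence of a Markovian traffic equilibrium for ride hailing. The equilibria in these papers concern the decisions of operators or drivers. Ours concern passengers facing fixed prices.

Non-uniqueness is familiar in congestion games with heterogeneous users, where it depends on network topology [8]. The feedback in our examples resembles that of the Rybko–Stolyar priority network [9].

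We borrow several tools. The limit of a single platform satisfies the traffic equations of Goodman and Massey [10]. We justify this limit with a standard variance bound from a contractive coupling; see, for example, [11].

A single zone of the limit system turns out to be a first-price pacing market. Conitzer et al. [12] prove that such a market has unique pacing multipliers, and that raising a budget by $\Delta$ raises total spending by at most $\Delta$. We need a sharp bound on the change in the whole spending matrix, which Lemma 3 provides. Its proof uses the familiar absence of cycles in generic Fisher markets [13]. Our hardness proof starts from the Pure-Circuit problem [14].

## II. Model and Preliminaries

### A. Passenger arrivals

There are $N\ge2$ platforms and finitely many zones. Zone $z$ has a nonempty set $\mathcal K_z$ of at most $K$ *fare classes*. Passengers of class $k\in\mathcal K_z$ arrive in zone $z$ as a Poisson process of rate $\Lambda_k>0$. Each has destination $w$ with probability $P_{kw}$.

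Platform $i$ quotes a static price $\phi_{ik}\in[0,\phi_h]$ to class $k$. The price is accepted with probability $q_{ik}=f(\phi_{ik})$, where $f:[0,\phi_h]\to(0,1]$ is continuous and strictly decreasing. This includes every response function allowed in [1]. A passenger who finds no waiting driver, or who declines the price, is lost.

If $K=1$, prices depend only on the pickup zone. Origin–destination pricing has one class for each destination.

### B. Driver behavior

Dedicated drivers of platform $i$ arrive in zone $z$ as a Poisson process of rate $\eta_{iz}>0$ and wait there. A ride lasts an exponential time of rate $\nu$. At its end, the driver joins the platform's queue at the destination with probability $p\in(0,1)$, and otherwise leaves.

Each waiting driver abandons the queue at rate $\beta>0$ for a local break, which is also exponential of rate $\nu$. The driver then rejoins in the same zone with probability $p$.

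With one zone and one class, this is the model of [1]. With several zones, a driver's route depends on the reason for leaving the queue, so we do not rely on a product form.

### C. Passenger split across platforms

A *split* is an array $\lambda=(\lambda_{ik})\ge0$ with $\sum_i\lambda_{ik}=\Lambda_k$. Let $a_{iz}=a_{iz}(\lambda;\beta)$ be the stationary probability that platform $i$ has a waiting driver in zone $z$. A passenger of class $k\in\mathcal K_z$ who chooses platform $i$ takes a ride with probability $a_{iz}q_{ik}$.

The split is a *Wardrop equilibrium* (WE) if, for all $i$, $z$ and $k\in\mathcal K_z$,

$$
\lambda_{ik}>0\ \Longrightarrow\ a_{iz}q_{ik}=s_k:=\max_j a_{jz}q_{jk}. \tag{1}
$$

The ride rates and the matching revenues are

$$
t_{ik}=\lambda_{ik}a_{iz}q_{ik},\qquad \mathcal M_i=\sum_k\phi_{ik}t_{ik}. \tag{2}
$$

### D. The limit system

Define the *supply* of platform $i$ in zone $z$ by

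$$
y_{iz}=\eta_{iz}+p\sum_kP_{kz}t_{ik}. \tag{3}
$$

In the limit system, availability is below one only where the whole supply is used:

$$
\sum_{k\in\mathcal K_z}t_{ik}\le y_{iz},\qquad\text{with equality if }a_{iz}<1. \tag{4}
$$

**Lemma 1.** *For $\beta>0$, each platform is a positive recurrent Markov chain. For every split, (2)–(4) have a unique solution $a(\lambda;0)$ with entries in $[0,1]$, and these entries are positive. The function $a$ is jointly continuous in $(\lambda,q,\eta,\beta)$, including at $\beta=0$.*

Thus (1) defines a WE for every $\beta\ge0$.

The following device transfers examples from $\beta=0$ to $\beta>0$. Fix a class $k_0$ and a platform $i_0$. A *pinned WE* is a split that assigns all of class $k_0$ to $i_0$ and satisfies (1) for every other class. A class *strictly prefers* a platform if that platform is the only maximizer in (1).

**Lemma 2.**

1. *A WE and a pinned WE exist for every $\beta\ge0$.*
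2. *Along a convergent sequence of parameters $(\Lambda,q,\eta,\beta)$, every limit of WE is a WE, and every limit of pinned WE is a pinned WE.*
3. *Suppose that $k_0$ strictly prefers $i_0$ in every pinned WE of the limit system. Then, for all sufficiently close $(\Lambda,q,\eta)$ and all sufficiently small $\beta\ge0$, every pinned WE is a WE.*

Equal prices can leave the limit split undetermined even in one zone, for instance when both platforms have spare drivers. We exclude such coincidences as follows. Add to every zone an *idle class* $0$, with $q_{i0}=1$.

**Definition 1.** Prices are *generic* if, in each zone,

$$
\prod_{j=1}^r q_{i_jk_j}\ne\prod_{j=1}^r q_{i_{j+1}k_j}\qquad(i_{r+1}=i_1)
$$

for all $r\ge2$, all distinct platforms $i_1,\dots,i_r$, and all distinct classes $k_1,\dots,k_r$ of that zone, the idle class included.

Generic prices form an open dense set. For $K=1$, the definition says that the platforms charge distinct prices in each zone.

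## III. Uniqueness below the Threshold

We first isolate one zone of the limit system and treat its supply $y\in(0,\infty)^N$ as given. Write $t_k=(t_{ik})_i$. A *local equilibrium* consists of $a\in(0,1]^N$ and $t\ge0$ that satisfy (4) and

$$
\sum_i t_{ik}=\Lambda_ks_k,\qquad t_{ik}>0\Rightarrow a_iq_{ik}=s_k,\qquad\text{where } s_k=\max_i a_iq_{ik}. \tag{5}
$$

A WE of the limit system is exactly a collection of local equilibria whose supplies satisfy (3). The split is recovered from the ride rates by $\lambda_{ik}=\Lambda_kt_{ik}/\sum_jt_{jk}$.

Conditions (4)–(5) describe a first-price pacing equilibrium [12], with budgets $y_i$, values $\Lambda_kq_{ik}$, multipliers $a_i$ and spending $t_{ik}$.

We measure changes in the norm

$$
\|v\|=\max\Big\{\sum_i v_i^+,\ \sum_i v_i^-\Big\}=\max_{S\subseteq\{1,\dots,N\}}\Big|\sum_{i\in S}v_i\Big|.
$$

Adding a unit of supply has norm one, and so does moving a unit between platforms.

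**Lemma 3.** *A local equilibrium exists for every supply. If prices are generic, local equilibria with supplies $y,y'$ and ride rates $t,t'$ satisfy*

$$
\sum_{k\in\mathcal K_z}\|t'_k-t_k\|\le m\|y'-y\|,\qquad m=\min\{N,K\}. \tag{6}
$$

*If $y'\ne y$ and the left side equals $N\|y'-y\|$, then $y'-y$ has entries of both signs, while no vector $t'_k-t_k$ does.*

In particular, for generic prices the local ride rates are functions $t_k(y)$ of the supply. A zone can magnify a disturbance by at most $m$, and a fraction $p$ of the disturbance survives the ride.

**Theorem 1.** *Suppose that prices are generic, and that either $pm<1$, or $pm=1$ and $N\le K$. Then the limit system has exactly one WE. Any choice of WE for $\beta>0$ converges to it as $\beta\to0$.*

*Moreover, fix $N$, $K$ and a rational $p$ with $pm<1$. Given rational $(\eta,\Lambda,q,P)$, the ride rates of this WE can be computed to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

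For $K=1$, the hypothesis on $p$ always holds, whatever the number of platforms.

## IV. Multiplicity and Hardness above the Threshold

The condition in Theorem 1 cannot be weakened, even if all prices are close to one another.

**Theorem 2.** *Fix $N$, $K$, $p$, $f$ and a price interval of positive length. In each case below there is a network with generic prices in that interval, and a single destination for each class, with the stated property.*

1. *If $pm>1$, the network has at least two WE for every sufficiently small $\beta\ge0$. This remains true under sufficiently small changes to its prices and arrival rates.*
2. *If $pm=1$ and $K<N$, its limit system has a continuum of WE.*

Theorems 1 and 2 cover every triple $(N,K,p)$. In particular, generic origin–destination prices give a unique limit WE on every network if and only if $p\le1/N$. A driver makes $1/(1-p)$ rides or breaks per session on average, so for a duopoly the condition allows at most two.

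The construction for part 1 uses zones in which the platforms form a chain, with neighbours sharing a fare class. Extra supply lets the first platform take passengers from the second. The second uses its freed drivers to take passengers from the third, and so on. One disturbance thus produces $m$ disturbances of almost the same size, each travelling to its own destination.

A tree of such zones of depth $D$ has gain of order $(pm)^D$. When $pm>1$, these trees can connect zones that act as switches. This also gives a computational lower bound.

**Theorem 3.** *Fix $N$, $K$ and a rational $p$ with $pm>1$. Given a network with generic prices, it is PPAD-hard to find an array that is entrywise within $1/10$ of the ride rates of some WE of its limit system. This holds even if each class has a single destination and all entries of $(\eta,\Lambda,q)$ belong to a fixed finite set of rationals.*

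## V. Market Tipping in a Duopoly

Near the threshold, our networks are large and their arrival rates are very unequal. For larger $p$, a small symmetric network already shows a strong form of non-uniqueness.

Take two platforms, a hub $0$, and suburbs $1$ and $2$. There are four classes, $0\to i$ and $i\to0$ for $i=1,2$, each of rate one. Fix prices $\phi^-<\phi^+$, and put $h=f(\phi^-)>l=f(\phi^+)$.

Platform $i$ charges $\phi^-$ in both directions between the hub and suburb $i$, and $\phi^+$ on the other route. Its drivers arrive at rate $\varepsilon$ at the hub and in suburb $i$, and at rate one in the other suburb. Exchanging the platforms and the suburbs leaves the network unchanged.

**Theorem 4.** *Suppose that $2p^2h>h+l$. For each sufficiently small $\varepsilon>0$, and then for all sufficiently small $\beta\ge0$, this network has a WE with*

$$
\mathcal M_1\ge\frac{l\phi^+}{2},\qquad \mathcal M_2\le\frac{3\varepsilon\phi^+}{1-p},
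$$

*and another WE with the platforms exchanged.*

Any two distinct prices satisfy the hypothesis when $p$ is close enough to one. A numerical instance is $f(\phi)=1-\phi$, with prices $0.2$ and $0.6$ and $p=0.9$.

The winning platform carries nearly all passengers into the hub. It therefore has nearly all the drivers there, and uses them to replenish its own suburb. As $\varepsilon\to0$, the ratio of a platform's revenues in the two equilibria tends to infinity.

## VI. Conclusion

For generic static prices and infinitely patient drivers, the unique passenger split of [1] extends to arbitrary networks up to the threshold $p=1/\min\{N,K\}$, and no further. Above it, prices need not determine market shares, and a pricing game on general networks requires a rule for selecting a WE. Theorem 3 shows that every such rule is PPAD-hard to evaluate in the limit system.

Below the threshold, we have proved that the equilibria at positive $\beta$ converge, but not that they are unique at a fixed $\beta>0$. That question remains open, as does the question of whether multiplicity occurs at prices that strategic platforms would choose.

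## Appendix A

### Proof of Lemma 1

Fix a platform and drop its index. Put

$$
x_z=\sum_{k\in\mathcal K_z}\lambda_kq_k,\qquad T_z=x_za_z,\qquad H=\sum_z\eta_z.
$$

*The limit equations.* Since $y_z>0$, condition (4) says that $T_z=\min\{x_z,y_z\}$, and that $a_z=1$ if $x_z=0$. For $x_z>0$ we have $t_k=T_z\lambda_kq_k/x_z$. By (3), the map $T\mapsto(\min\{x_z,y_z\})_z$ is an $\ell_1$-contraction with factor $p$. This gives existence, uniqueness and positivity.

*Stationarity.* Let $\beta>0$. Let $n_z$ count the drivers waiting in $z$, and let $r_z$ count those on a ride or break that ends in $z$. Set

$$
c=\frac{1+p}{2},\qquad \kappa=\frac{1-p}{2}\min\{\beta,\nu\},\qquad V=\sum_z(n_z+cr_z).
$$

The chain is irreducible and non-explosive, and the drift of $V$ is at most $H-\kappa V$. Hence the chain is positive recurrent, with $\mathbb EV\le H/\kappa$ in stationarity.

This bound makes the stationary laws tight along any parameter sequence whose limit has $\beta>0$. Their limit points satisfy the balance equations of the limiting chain. Thus $a$ is continuous at positive $\beta$.

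Let $A_z=\beta\,\mathbb En_z$. Rate conservation gives

$$
T_z+A_z=\eta_z+p\nu\,\mathbb Er_z,\qquad \nu\,\mathbb Er_z=A_z+\sum_kP_{kz}t_k.
$$

Therefore

$$
T_z+(1-p)A_z=y_z. \tag{7}
$$

The mean number of transitions per unit time is $R=H+2H/(1-p)$.

*A variance bound.* Couple two copies of the chain that differ by one extra driver. Use the same arrivals and passengers in both copies, and the same clocks and choices for their common drivers. Match the extra driver only when no common driver is waiting in that zone. Since the clocks are exponential, this service order does not affect the law of the counts.

The copies then differ by just that driver until the driver leaves. The driver's expected contribution to $V$ at time $\tau$ is at most $e^{-\kappa\tau}$. As $c\ge1/2$, the driver is still present with probability at most $2e^{-\kappa\tau}$.

Let $G_\tau(\xi)$ be the expectation of $n_z$ at time $\tau$, starting from state $\xi$. Adding a driver increases $G_\tau$ by an amount in $[0,2e^{-\kappa\tau}]$. Every transition adds, removes or moves one driver, so it changes $G_\tau$ by at most $2e^{-\kappa\tau}$. The same bound and the finiteness of $\mathbb EV$ give $G_\tau(\xi)\to\mathbb En_z$ for every $\xi$.

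For the stationary chain $X$, the process $G_{\tau-u}(X_u)$, $0\le u\le\tau$, is a martingale of finite variation. Summing its squared jumps gives

$$
\mathbb E\big(n_z(\tau)-G_\tau(X_0)\big)^2\le\int_0^\tau4Re^{-2\kappa(\tau-u)}\,du\le\frac{2R}{\kappa}.
$$

As $\tau\to\infty$, the difference on the left converges in law to $n_z-\mathbb En_z$. Fatou's lemma yields $\operatorname{Var}(n_z)\le2R/\kappa$. Since $\mathbb P(n_z=0)(\mathbb En_z)^2\le\operatorname{Var}(n_z)$, we obtain

$$
(1-a_z)A_z^2\le\frac{2R\beta^2}{\kappa}=O(\beta). \tag{8}
$$

Now take convergent parameters with $\beta\to0$. By (7) and (8), every limit point of $a$ satisfies $T_z\le y_z$ and $(1-a_z)(y_z-T_z)=0$. These relations also pass to the limit along terms with $\beta=0$. They are condition (4), so uniqueness proves continuity at $\beta=0$. ∎

### Proof of Lemma 2

Map a split to the set of splits that assign each class only to its maximizers in (1). For a pinned WE, hold the assignment of $k_0$ fixed instead. This correspondence has nonempty convex values, and its graph is closed by Lemma 1. Kakutani's theorem gives part 1.

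Part 2 follows by passing to the limit in $\lambda_{ik}(s_k-a_{iz}q_{ik})=0$.

If part 3 failed, there would be pinned WE that violate (1) at $k_0$, with parameters tending to the given ones and $\beta\to0$. A subsequence would converge to a pinned WE of the limit system in which $k_0$ does not strictly prefer $i_0$. ∎

### Proof of Lemma 3

For existence, take $\eta=y$ and route every class to a second zone whose own rides are all local. Apply Lemma 2 with $\beta=0$.

*An acyclic flow.* Put $t_{i0}=y_i-\sum_{k\in\mathcal K_z}t_{ik}$ and $s_0=1$. By (4) and (5), every class, including the idle one, has $a_iq_{ik}\le s_k$, with equality if $t_{ik}>0$. Do the same for the primed equilibrium, and let $\delta=t'-t$.

Form a directed graph on the platforms and classes. If $\delta_{ik}>0$, send flow $\delta_{ik}$ from $i$ to $k$. If $\delta_{ik}<0$, send flow $-\delta_{ik}$ from $k$ to $i$. Give the vertices the potentials

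$$
\rho_i=a'_i/a_i,\qquad \rho_k=s'_k/s_k.
$$

If $\delta_{ik}>0$, then $a'_iq_{ik}=s'_k$, so $\rho_i\ge\rho_k$. If $\delta_{ik}<0$, then $a_iq_{ik}=s_k$, so $\rho_k\ge\rho_i$. Thus potentials do not increase along arcs.

On a directed cycle all potentials would agree, so $a_iq_{ik}=s_k$ would hold on each of its arcs. Multiplying these identities around the cycle contradicts Definition 1. The flow is therefore acyclic. It decomposes into weighted paths from sources (vertices with positive net outflow) to sinks (vertices with positive net inflow).

*Types of paths.* The net outflow of platform $i$ is $y'_i-y_i$. The net inflow of a non-idle class is $\Lambda_ks_k(\rho_k-1)$. Hence a class that is a source has $\rho_k\le1$, and a class that is a sink has $\rho_k\ge1$, with equality only for the idle class. It follows that no walk leads from a class source to a class sink.

This leaves three types of path:

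- type I, from a platform to a platform;
- type II, from a platform to a class;
- type III, from a class to a platform.

A type II path and a type III path share no vertex. Otherwise we could follow the latter to the common vertex and continue along the former, obtaining a walk from a class source to a class sink.

Let $\mu_1,\mu_2,\mu_3$ be the total weights of the three types, and let $\mu=\max\{\mu_2,\mu_3\}$. Then $\mu_1+\mu_2=\sum_i(y'_i-y_i)^+$ and $\mu_1+\mu_3=\sum_i(y'_i-y_i)^-$. Hence

$$
\mu_1+\mu=\|y'-y\|.
$$

*Counting visits.* If $\mu_2\ne\mu_3$, add an empty path to the lighter of these two families so that both have weight $\mu$. Pair each type II path, of weight $w$, with each type III path, of weight $w'$, and give the pair weight $ww'/\mu$. Call these pairs, and the type I paths, *bundles*. Their total weight is $\|y'-y\|$.

A nonempty path alternates between platforms and classes and has a platform at one end. So each bundle visits at most as many classes as platforms, and it visits no vertex twice. It therefore visits at most $\min\{N,K\}$ non-idle classes.

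The total weight of the paths visiting class $k$ is the larger of its inflow and outflow, which is $\|\delta_k\|$. Summing over the non-idle classes proves (6).

*Equality.* Suppose that the left side of (6) equals $N\|y'-y\|>0$. Then, in every decomposition, every bundle visits $N$ non-idle classes. So there are no type I paths, and no path visits the idle class. Since every type II path is paired with every type III path, all type II paths in a decomposition have the same length. The same holds for type III.

Suppose that a type II path $i\to k\to\cdots$ has more than one arc. Its last vertex has potential greater than one, so $\rho_k>1$ and $k$ is also a sink. Remove a small amount of flow along this path and along the single arc $i\to k$, and decompose the remainder. This gives a decomposition with type II paths of different lengths, a contradiction. Reversing the arcs gives the same conclusion for type III.

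Every nonempty path is therefore a single arc. No class then has both an incoming and an outgoing arc, so no $\delta_k$ has entries of both signs. As $N\ge2$, each bundle contains a nonempty path of each of types II and III. Thus $y'-y$ has entries of both signs. ∎

### Proof of Theorem 1

A WE exists by Lemma 2. Let $\Delta y$ and $\Delta t$ be the differences between two WE of the limit system. By (3) and (6),

$$
\sum_z\|\Delta y_z\|\le p\sum_z\sum_kP_{kz}\|\Delta t_k\|=p\sum_k\|\Delta t_k\|\le pm\sum_z\|\Delta y_z\|. \tag{9}
$$

If $pm<1$, then $\Delta y=0$. Hence $\Delta t=0$, and the splits agree.

Now let $pm=1$ and $m=N$, and suppose that $\Delta y_z\ne0$ for some $z$. Both inequalities in (9) must be equalities, zone by zone. By Lemma 3, every $\Delta t_k$ is nonnegative or nonpositive, whereas $\Delta y_z$ has entries of both signs.

Split $p\sum_kP_{kz}\|\Delta t_k\|$ as $S^++S^-$, according to the sign of $\Delta t_k$. Both parts are positive, so

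$$
\|\Delta y_z\|\le\max\{S^+,S^-\}<S^++S^-.
$$

This contradicts equality in (9) and proves uniqueness. Convergence as $\beta\to0$ follows from compactness and Lemma 2(2).

For the algorithm, let $F(y)$ be the right side of (3), evaluated at the local ride rates for the supplies $y$. The estimate in (9) shows that $F$ is a contraction with factor $pm$ in the norm $\sum_z\|\cdot\|$.

To evaluate $F$ in one zone, enumerate the nonempty set of maximizers for each class and the set of platforms with $a_i=1$. Each choice turns (4)–(5) into a linear feasibility problem. For fixed $N$ and $K$, the number and dimension of these problems are bounded.

Iterate $F$ from $y=\eta$, whose distance from the fixed point is at most $\sum_k\Lambda_k$. After each step, round upward to a multiple of $\gamma$. With $Z$ zones, rounding contributes a total error of at most $NZ\gamma/(1-pm)$. By (6), polynomially many steps and bits therefore give the ride rates to error $\varepsilon$. ∎

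### Proof of Theorem 2

*Part 1.* Apply Lemma 5 of Appendix B with one variable and the form $3x-1$.

Pin the distinguished class to platform 1. Then $x=1$ and the form equals $2$, so the class strictly prefers platform 1 in every pinned WE of the limit system. If it is pinned to platform 2, the form equals $-1$, and the class strictly prefers platform 2. Lemma 2 gives two distinct WE for all nearby parameters and all small $\beta\ge0$.

*Part 2.* Here $p=1/K$, so $K\ge2$. Use the price conventions of Appendix B. Index $K+1$ of the platforms by the integers modulo $K+1$, and let $\sigma_j$ be the unit vector of platform $j$ minus that of platform $j+1$. Then $\sum_j\sigma_j=0$.

Create two zones $(j,+)$ and $(j,-)$ for each $j$. Zone $(j,\pm)$ has one class for each $k\ne j$. This class is targeted by platforms $k$ and $k+1$, and its destination is $(k,\mp)$. The targeting pairs in the zone form a path from platform $j+1$ to platform $j$.

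Put ride rate $2$ on the two end edges of the path and ride rate $1$ on its other edges. Each of the $K+1$ platforms then gives rides at total rate $2$ in each zone. In zone $(j,\pm)$, platforms $j$ and $j+1$ receive returning drivers at rate $p(K+1)<2$, and the other platforms receive none. Choose $\eta>0$ so that all $K+1$ supplies equal $2$.

Let each $\Lambda_k$ be the total ride rate of its class divided by $s_*$, and put $a_i=s_*/h_i$. Any remaining platforms have $\eta=1$, availability one and no rides. This is a WE of the limit system.

Now add $\pm x\sigma_k$ to the ride vector of every class $k$ in every zone $(j,\pm)$. Class totals do not change. The platform totals in zone $(j,\pm)$ change by

$$
\pm x\sum_{k\ne j}\sigma_k=\mp x\sigma_j.
$$

The supply in that zone changes by $\mp pKx\sigma_j$, which is the same vector. Thus every $x\in(-1,1)$ gives a WE. ∎

### Proof of Theorem 3

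We use [14, Corollary 2.3]. An instance of Pure-Circuit has a set of nodes, each of which is an output of exactly one gate and an input of exactly one gate. It is PPAD-hard to assign values in $\{0,1,\bot\}$ to the nodes so that the following constraints hold.

- NOT: if the input is $0$ or $1$, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY: at least one of the two outputs lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Give each node a variable and an affine form, determined by the gate of which it is an output:

| Gate | Inputs | Forms of the outputs |
|---|---|---|
| NOT | $u$ | $7-10x_u$ |
| NOR | $u,w$ | $7-10x_u-10x_w$ |
| PURIFY | $u$ | $20x_u-5$ and $20x_u-14$ |

These forms satisfy the hypotheses of Lemma 5, which builds a network in polynomial time. In any WE of its limit system, $x_v=1$ if the form of $v$ is at least $2$, and $x_v=0$ if that form is at most $-1$.

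Let $\tilde t$ be within $1/10$ of the ride rates of such a WE. Put $\tilde x_v=1-\tilde t_{2k_v}$, where $k_v$ is the distinguished class of $v$. Assign $v$ the value $0$ if $\tilde x_v\le1/10$, the value $1$ if $\tilde x_v\ge9/10$, and $\bot$ otherwise.

The value $0$ implies $x_v\le1/5$, and the value $1$ implies $x_v\ge4/5$. Conversely, if $x_v\in\{0,1\}$, then $v$ receives the value $x_v$.

For NOT and NOR, the form is at least $3$ if all inputs have value $0$, and at most $-1$ if some input has value $1$.

For PURIFY, both forms are at most $-1$ if the input has value $0$, and both are at least $2$ if it has value $1$. In every case, either $x_u\ge1/2$ and the first form is at least $5$, or $x_u\le1/2$ and the second is at most $-4$.

All gate constraints are therefore satisfied. ∎

### Proof of Theorem 4

Pin the class $1\to0$ to platform 1, and consider any pinned WE of the limit system. Put $\delta=\varepsilon/(1-p)$.

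Platform 2 gives no rides from suburb 1. Its ride rates $T_0$ from the hub and $T_2$ from suburb 2 satisfy

$$
T_0\le\varepsilon+pT_2,\qquad T_2\le\varepsilon+pT_0.
$$

Both are therefore at most $\delta$.

Platform 1 has availability one in suburb 2, since its supply there exceeds $l$. The class $2\to0$ thus has total ride rate at least $l$, of which platform 1 carries at least $l-\delta$. Similarly, if $a$ is platform 1's availability at the hub, it carries at least $ah-\delta$ of the class $0\to1$.

Let $w=a_{1,1}h$. This is both the ride rate and the ride probability of the pinned class. We claim that $w>l$ when $\delta$ is small. Suppose instead that $w\le l$. Then $a_{1,1}<1$, and (4) gives

$$
w\ge p(ah-\delta).
$$

The hypothesis implies $l<(2p^2-1)h<ph$, so $a<1$ for small $\delta$. Applying (4) at the hub gives

$$
a(h+l)\ge p(w+l-\delta).
$$

Set $\theta=p^2h/(h+l)\in(1/2,1)$. The two inequalities yield $w\ge\theta(w+l)-2\delta$. Together with $w\le l$, this gives $(2\theta-1)l\le2\delta$, which is false for small $\delta$. The claim follows.

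Platform 2 offers the pinned class a ride probability of at most $l$, so the class strictly prefers platform 1. Take also $\delta<l/2$. By Lemmas 1 and 2 and compactness, for all small $\beta$ there is a WE in which platform 2 has total ride rate at most $3\delta$ and platform 1 carries at least $l/2$ of the class $2\to0$.

These bounds give the stated revenues. Symmetry gives the second WE. ∎

## Appendix B

**Price conventions.** Let $J$ be the interior of the image under $f$ of the allowed price interval. Fix rationals

$$
s_-<s_*<h_1<\dots<h_N
$$

in $J$. Platform $i$ *targets* class $k$ if $q_{ik}=h_i$. The switch zones below prescribe one further entry, equal to $s_*$, for platform 2. Every entry that is not prescribed is a rational in $J$ below $s_-$.

In each zone that we construct, the prescribed pairs form a forest. A cycle in Definition 1 with no free entry must therefore pass through the idle class. The ratio of its two products is then $h_i/h_j$ with $i\ne j$, or $(h_1/s_*)^{\pm1}$, and so differs from one. Every other cycle imposes a nontrivial polynomial condition on the free entries. We choose these entries to avoid the finitely many conditions, so the prices are generic.

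For the rest of this appendix, assume $m\ge2$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors, and put $\mathbf e_0=0$. A *signal* is a vector $\mathbf e_j-\mathbf e_{j'}$ with distinct $j,j'\in\{0,\dots,m\}$. Its *tail* is $j$ and its *head* is $j'$.

**Lemma 4 (relay).** *Let $\sigma$ be a signal, let $b\in\mathbb Q_{\ge0}^N$, and let $\varepsilon>0$. There is a zone with $m$ classes, generic prices and rational data, together with rational vectors $b_k\ge0$ and signals $\sigma_k$, such that*

$$
\sum_{k=1}^m\big\|t_k(\eta+b+x\sigma)-b_k-x\sigma_k\big\|\le\varepsilon\qquad\text{for all }x\in[0,1]. \tag{10}
$$

*The tails of the $\sigma_k$ are the $m$ elements of $\{0,\dots,m\}$ other than the head of $\sigma$. Their heads are the $m$ elements other than the tail of $\sigma$.*

**Proof.** List $\{0,\dots,m\}$ as $j_0,\dots,j_m$, beginning with the tail of $\sigma$ and ending with its head. Put $\sigma_k=\mathbf e_{j_{k-1}}-\mathbf e_{j_k}$. These signals have the stated tails and heads, and they sum to $\sigma$.

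Let class $k$ be targeted by the nonzero members of $\{j_{k-1},j_k\}$. The targeting pairs form one or two paths, which together cover platforms $1,\dots,m$. Each path ends in one *terminal* class, targeted by a single platform. Its other classes are *shared* by two platforms.

Put $C=2+\max_ib_i$, and let $L\ge C$ be a large integer. For a shared class, let $b_k$ have entry $C$ at both of its platforms. For a terminal class, let $b_k$ have entry $L$ at its platform. All other entries are zero. Set

$$
\Lambda_k=\frac1{s_*}\sum_ib_{ik},\qquad \eta_i=\sum_kb_{ik}-b_i\ge2\quad(i\le m),\qquad \eta_i=1\quad(i>m).
$$

The vectors $b_k+x\sigma_k$ use exactly the supply $\eta+b+x\sigma$ of platforms $1,\dots,m$. We adjust them so that classes on the same path have the same ride probability.

Consider one path, and let $V\ge L$ be the sum of the entries of its vectors $b_k$. Under $b_k+x\sigma_k$, each shared class has total $2C$, and the terminal class has total $L+\xi$, where $\xi=\pm x$.

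Transfer $2C\xi/V$ from the terminal class to each shared class, by alternately subtracting and adding this amount along the path between them. Platform totals do not change, and no entry changes by more than $2Cm/L$. Every class on the path now has total $\Lambda_ks_*(1+\xi/V)$.

Put $a_i=s_*(1+\xi/V)/h_i$ for the platforms on this path, and $a_i=1$ for $i>m$. For large $L$, uniformly in $x$, the adjusted rates on the paths are positive and

$$
s_-<s_*(1+\xi/V)<h_1.
$$

Exactly the targeting platforms then attain the maximum in (5), and (4) holds. This is a local equilibrium, so its ride rates are $t_k(\eta+b+x\sigma)$. Increasing $L$ if necessary gives (10). ∎

**Lemma 5 (simulation).** *Suppose that $pm>1$. For $v=1,\dots,n$, let*

$$
F_v(x)=c_v+\sum_wW_{vw}x_w
$$

*have integer coefficients, with $|c_v|\le20$, at most two nonzero entries in each row of $W$, and $\sum_v|W_{vw}|\le40$ for each $w$.*

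*There is a network with $O(n)$ zones, generic prices, single-destination classes and distinguished classes $k_1,\dots,k_n$ with the following property. Consider a WE of its limit system, or a pinned WE of that system in which some $k_v$ is pinned to platform 1 or 2. Let $x_v$ be the fraction of class $k_v$ assigned to platform 1. Then, for every $v$:*

- *$t_{2k_v}=1-x_v$;*
- *$k_v$ strictly prefers platform 1 if $F_v(x)\ge2$;*
- *$k_v$ strictly prefers platform 2 if $F_v(x)\le-1$.*

*For fixed $N$, $K$ and rational $p$, the network can be built in polynomial time, with data from a fixed finite set of rationals.*

**Proof.** Each variable receives a tree of relays and a switch zone. There is also one *terminal zone*, with a single class, distinct prices and only local rides. It has no effect on any other zone.

*Step 1: the trees.* Since $p<1<pm$, we can choose $D\ge2$ and then $\varepsilon>0$ with

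$$
p^{D+1}\le\frac18,\qquad m^{D-2}p^{D+1}\ge40,\qquad (D+1)m^D\varepsilon\le\frac18.
$$

Regard $k_w$ as a class of depth zero, with base vector $\mathbf e_2$ and signal $\mathbf e_1-\mathbf e_2$. Suppose that a class $k$ has depth $d<D$, base vector $b_k$ and signal $\sigma_k$. Route it to a new relay, built by Lemma 4 for $(\sigma_k,pb_k,\varepsilon)$. The $m$ classes of this relay are the children of $k$, and have depth $d+1$. Use an identical tree for every $w$.

Assume for the moment that

$$
\big\|t_{k_w}-\mathbf e_2-x_w(\mathbf e_1-\mathbf e_2)\big\|\le\varepsilon. \tag{11}
$$

Let $E_d$ be the sum of $\|t_k-b_k-p^dx_w\sigma_k\|$ over the classes of depth $d$ in the tree of $w$. Every relay is in local equilibrium, since none of its classes is pinned. Thus (6) and (10) give

$$
E_{d+1}\le pmE_d+m^d\varepsilon.
$$

By induction $E_d\le(d+1)m^d\varepsilon$, and so $E_D\le1/8$.

*Step 2: routing the leaves.* The children of a class have distinct heads, so one of them has head different from $1$. By Lemma 4, that child has a child with tail $1$. In the same way, the class has a grandchild with head $1$.

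Each tree therefore has at least $m^{D-2}$ leaves whose signal has first coordinate $+1$, and at least $m^{D-2}$ leaves whose signal has first coordinate $-1$.

From the tree of $w$, route $\lfloor|W_{vw}|/p^{D+1}\rfloor$ leaves with the sign of $W_{vw}$ to the switch of $v$. There are enough leaves because $40/p^{D+1}\le m^{D-2}$. Route the remaining leaves to the terminal zone. Define

$$
g_v=c_v+p\sum_{k\to v}(t_{1k}-b_{1k}),
$$

where the sum is over the leaves routed to the switch of $v$.

At most two trees contribute to $g_v$. Under (11), each contributes an error of at most $p^{D+1}$ from rounding and at most $E_D$ from its relays. Hence

$$
|g_v-F_v(x)|\le\tfrac12. \tag{12}
$$

Even without (11), we have $|g_v|\le U$ for all values $0\le t_{1k}\le\Lambda_k$. Here $U$ depends only on the tree, and not on the switches, which are still to be chosen.

*Step 3: the switches.* Choose an integer $L>U$ so large that $\zeta=(U+1)/L$ satisfies

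$$
\zeta\le\varepsilon,\qquad s_*(1-\zeta)>s_-,\qquad s_*(1+\zeta)<h_1.
$$

The switch of $v$ has two classes, both targeted by platform 1. The first is $k_v$, with arrival rate $1/s_*$ and $q_{2k_v}=s_*$. The second is a *reserve* class, with arrival rate $L/s_*$, routed to the terminal zone.

For $i\ge2$, put $\eta_i=1+(L+1)/s_*$. This exceeds the total passenger rate, so $a_i=1$. Put

$$
\eta_1=L+c_v-p\sum_{k\to v}b_{1k}\ \ge\ L-U>0.
$$

Platform 1 then has supply $L+g_v$.

Write $\theta=a_1h_1/s_*$. Platform 1 gives rides at rate at most $(L+1)\theta$. If $a_1<1$, condition (4) therefore gives $\theta\ge(L-U)/(L+1)\ge1-\zeta$. Thus $a_1h_1>s_-$, which also holds if $a_1=1$. The whole reserve class consequently chooses platform 1.

Platform 1's ride rate is now $(L+x_v)\theta\le L+g_v$. So $\theta\le1+\zeta$, which implies $a_1<1$. Equality holds in (4), and

$$
\theta=\frac{L+g_v}{L+x_v},\qquad|\theta-1|\le\zeta. \tag{13}
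$$

Class $k_v$ uses only platforms 1 and 2. This holds by assumption if the class is pinned, and otherwise because platform 2 offers it $s_*>s_-$. Its ride vector is therefore

$$
t_{k_v}=x_v\theta\,\mathbf e_1+(1-x_v)\,\mathbf e_2.
$$

This proves the first assertion. Together with (13), it also proves (11), and hence (12).

If $F_v(x)\ge2$, then $g_v>1\ge x_v$, so $\theta>1$ and $k_v$ strictly prefers platform 1. If $F_v(x)\le-1$, then $g_v<0\le x_v$, so $\theta<1$ and $k_v$ strictly prefers platform 2.

Finally, the tree and the number $L$ do not depend on $n$ or on the forms, and only finitely many different switches can occur. This gives the claims about size, data and running time. ∎
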